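\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tc}{T_{\mathrm{c}}}
\newcommand{\uC}{\underline{C}}

\begin{document}
\title{A Short Proof of the Large-System Formulas for Joint Channel and Data Estimation in MIMO DS-CDMA Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takeuchi, Vehkaper\"a, Tanaka, and M\"uller argued by the replica method that a randomly-spread multiple-antenna code-division multiple-access channel with estimated fading decouples into single-user channels. They deduced the spectral efficiency of joint channel estimation, multiuser detection, and per-user decoding (CE-MUDD). This paper gives a short rigorous proof that does not assume replica symmetry. It rests on one observation: A user who joins the system sees a Gaussian channel whose inverse noise variance is the normalized Fisher information of the received signal. Applied to all users in turn, this yields the free energy and the rule for selecting a fixed point. Applied to the last few users, it yields decoupling. The spectral efficiencies are obtained without the self-averaging assumption as well. The original definition of the per-user rate needs a correction, and both the literal and the corrected versions are evaluated.
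\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a multiple-input multiple-output (MIMO) direct-sequence code-division multiple-access (DS-CDMA) uplink, the receiver must learn many fading coefficients before it can separate the users. Pilot symbols serve this purpose at a cost in rate, and the cost falls if decoded data are reused as pilots. The gain can be quantified in the large-system limit, where the number of users grows in proportion to the spreading factor.

Linear receivers with estimated channels were analyzed in this limit by Evans and Tse~\cite{ET}. Optimal detectors with known channels were analyzed by Tanaka~\cite{Tanaka} and by Guo and Verd\'u~\cite{GV}, using the replica method. Takeuchi, Vehkaper\"a, Tanaka, and M\"uller~\cite{TVTM} treated optimal detection after linear minimum mean-squared error (LMMSE) channel estimation. Their main result is a decoupling theorem and the resulting spectral efficiencies of three receivers, the strongest of which is joint channel estimation, multiuser detection, and per-user decoding (CE-MUDD)~\cite[Propositions~1--4]{TVTM}. The derivation consists of two replica computations. It assumes self-averaging, replica symmetry (RS), and the validity of a continuation in the number of replicas.

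We know of no rigorous proof for that model. The closest rigorous results concern the mutual information of a Gaussian linear model whose inputs are independent and have a known prior. Korada and Macris~\cite{KM} proved an upper bound for binary inputs. Equality was proved, under conditions on the fixed points, by Reeves and Pfister~\cite{RP} and by Barbier \emph{et al.}~\cite{BDMK}. The simplest proof known to us is the adaptive interpolation of Barbier and Macris~\cite{BM}; see also~\cite{BKMMZ}, and see \cite[Appendix~B.2]{Interp} for a recent interpolation argument for Gaussian channels of spin-glass type. The proof in~\cite{BM} uses a family of interpolating models, a perturbation by a side channel, a fluctuation identity for the overlap, and a relation between two mean-squared errors. To reach the theorem of~\cite{TVTM} along that route, one would further need concentration of matrix-valued overlaps~\cite{Barbier}, a separate argument for decoupling, and a treatment of the correlated estimation errors that the detector ignores.

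The goal of this paper is a direct proof. We add the users one at a time and vary only the noise level. The overlaps that matter are then those of posterior samples of the \emph{noise}, and Markov's inequality controls them. A single lemma on a newly added user gives both the free energy and decoupling. None of the four devices of~\cite{BM} just listed is needed. Since the overlap bounds are exponential, they survive the mismatch of the detector.

Several ideas are borrowed. Computing a free energy from its increments is the cavity method~\cite{ASS,RP}. That concentrated overlaps give Gaussian cavity fields is known from \cite{Talagrand,WT}. It has recently been used to find marginals for strongly log-concave priors~\cite{SS} and for a spin glass at high temperature~\cite{MRS}. That differentiability of the free energy implies concentration appears in \cite{AC,CI}. Our adaptive choice of noise levels, and the monotone change of variables that goes with it, are adapted from~\cite{BM}. They amount to following a characteristic of a Hamilton--Jacobi equation, a viewpoint developed in~\cite{Mourrat}. What we add is the choice of variables that lets one lemma do both jobs, and the transfer to the receiver of~\cite{TVTM}.

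Sections~\ref{sec_model} and~\ref{sec_receivers} recall the channel and the receivers. Section~\ref{sec_main} states the results and outlines the proof, and Section~\ref{sec_conclusion} concludes. The appendices contain the full proofs. They rely only on the standard facts listed in Appendix~\ref{app_facts}.

\subsection{Notation}
Information is measured in nats, and $\mathsf{h}$ denotes differential entropy. We write $A^{*}$, $\|A\|$, and $\|A\|_{\mathrm{op}}$ for the conjugate transpose, the Frobenius norm, and the operator norm. A \emph{standard Gaussian} matrix has independent $\CN(0,1)$ entries. The positive constants $c$ and $C$ do not depend on the spreading factor $L$ and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cL}$ for some $c$ and all large $L$. For random quantities, $o(\cdot)$ is meant in probability. Unless stated otherwise, probabilities include the randomness of posterior samples.

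\section{MIMO DS-CDMA Channel}\label{sec_model}
There are $K$ users with $M$ antennas each, and the receiver has $N$ antennas. Each of the $n=KM$ transmit antennas sends one \emph{stream} of power $p=P/M$. In matrix form, the signal received in symbol period $t=1,\ldots,\Tc$ is
\begin{equation}\label{channel}
Y^{(t)}=S^{(t)}X^{(t)}+\sqrt{N_0}\,W^{(t)},\qquad X^{(t)}=\diag(b^{(t)})H .
\end{equation}
The fading $H\in\mathbb{C}^{n\times N}$ and the noise $W^{(t)}\in\mathbb{C}^{L\times N}$ are standard Gaussian. The spreading matrix $S^{(t)}\in\mathbb{C}^{L\times n}$ has independent $\CN(0,1/L)$ entries. All symbols have modulus $\sqrt p$. They are known pilots for $t\le\tau$. For $t>\tau$ they are data drawn from a zero-mean law $\mu$, which need not be discrete. The fading, noise, spreading matrices, and symbols are mutually independent. In the large-system limit, $K,L\to\infty$ with $\beta=K/L$ and all other parameters fixed.

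\section{Receivers}\label{sec_receivers}
\subsection{Joint CE-MUDD}
Decoding runs through the periods $t>\tau$ and, within a period, through the users $k=1,\ldots,K$. We fix $t$ and drop the superscript $(t)$. A subscript $k$ selects the $M$ rows of user $k$.

The channel estimator knows $\cI=\{Y^{(t')},S^{(t')},b^{(t')}:t'<t\}$. Stack the matrices $S^{(t')}\diag(b^{(t')})$, $t'<t$, into a $(t-1)L\times n$ matrix $A$. Its entries are independent $\CN(0,p/L)$. Put
\begin{equation}
\hat H=\E[H|\cI],\qquad \Sigma=(I+A^{*}A/N_0)^{-1}.
\end{equation}
Given $\cI$, the columns of $H-\hat H$ are independent $\CN(0,\Sigma)$. Given $A$, those of $\hat H$ are independent $\CN(0,I-\Sigma)$.

The detector is given only the marginal posterior of each user's fading, that is, $\hat H$ and the diagonal $M\times M$ blocks $\Sigma_{k'}$ of $\Sigma$. When detecting user $k$, it postulates
\begin{equation}\label{postulate}
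\tilde X_{k'}=\diag(\tilde b_{k'})(\hat H_{k'}+D_{k'}\tilde g_{k'}),\qquad D_{k'}=\Sigma_{k'}^{1/2},
\end{equation}
with $b_{k'}$ in place of $\tilde b_{k'}$ for the decoded users $k'<k$. The prior $\rho$ of $\zeta=(\tilde b,\tilde g)$ is a product measure, under which $\tilde b$ has entries of law $\mu$ and $\tilde g$ is standard Gaussian. The posterior of the detector is proportional to $e^{-\|w\|^2}\rho(d\zeta)$, where
\begin{equation}\label{residual}
w=(Y-S\tilde X)/\sqrt{N_0}=W+S(X-\tilde X)/\sqrt{N_0}
\end{equation}
is the \emph{residual}. This is not the true posterior, because $\Sigma$ is not block diagonal.

We represent the output of the detector by $r$ conditionally independent samples $\tilde b^{1},\ldots,\tilde b^{r}$ from its posterior. The per-user rate and the spectral efficiency are
\begin{equation}\label{rate}
C^{(r)}_{t,k}=I(b_k;\tilde b_k^{1},\ldots,\tilde b_k^{r}\,|\,b_{<k},\cI,S),\qquad
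C^{(r)}_{\mathrm{joint}}=\frac{1}{L\Tc}\sum_{t=\tau+1}^{\Tc}\sum_{k=1}^{K}C^{(r)}_{t,k}.
\end{equation}
The role of $r$ is explained in Remark~\ref{remark_r}.

\subsection{Receivers Based on One-Shot Channel Estimation}
The one-shot CE-MUDD estimates the fading from the pilots alone. The optimum separated receiver, in addition, makes no use of decoded users. Their spectral efficiencies are
\begin{equation}
C^{(r)}_{\mathrm{one}}=\Bigl(1-\frac{\tau}{\Tc}\Bigr)\frac1L\sum_{k=1}^{K}C^{(r)}_{\tau+1,k},\qquad
C^{(r)}_{\mathrm{sep}}=\beta\Bigl(1-\frac{\tau}{\Tc}\Bigr)C^{(r)}_{\tau+1,1}.
\end{equation}

\section{Main Results}\label{sec_main}
\subsection{Large-System Analysis}
For period $t$, let $\xi^2\in(0,1]$ be the unique positive solution of
\begin{equation}\label{xi}
\xi^2=\frac{\sigma_{\mathrm{tr}}^2}{(t-1)p+\sigma_{\mathrm{tr}}^2},\qquad \sigma_{\mathrm{tr}}^2=N_0+\beta P\xi^2 .
\end{equation}
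The limits are expressed through the single-user channel
\begin{equation}\label{SIMO}
y=x+\sigma z,\qquad x=bh,\qquad h=\hat h+\xi g .
\end{equation}
Here $b\sim\mu$, $\hat h\sim\CN(0,(1-\xi^2)I_N)$, and the standard Gaussian vectors $g$ and $z$ are independent, and the receiver knows $\hat h$. Put
\begin{equation}
\uC_t(\sigma^2)=I(b;y|\hat h),\qquad \uC^{(r)}_t(\sigma^2)=I(b;\tilde b^1,\ldots,\tilde b^r|\hat h),
\end{equation}
where the $\tilde b^a$ are conditionally independent samples from the posterior of $b$ given $(y,\hat h)$. When a fraction $\kappa$ of the users has been decoded, the free energy of~\cite{TVTM} is
\begin{equation}\label{free}
F_{t,\kappa}(\sigma^2)=\beta M\bigl[\kappa I(h;y|b,\hat h)+(1-\kappa)I(b,h;y|\hat h)\bigr]
+N\Bigl(\ln\frac{\sigma^2}{N_0}+\frac{N_0}{\sigma^2}-1\Bigr).
\end{equation}

\begin{lemma}\label{lemma_single}
The function $F_{t,\kappa}$ attains its minimum, and every minimizer solves
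\begin{equation}\label{fixed}
\sigma^2=N_0+\frac{\beta P\xi^2\sigma^2}{p\xi^2+\sigma^2}
+\frac{\beta(1-\kappa)M}{N}\Bigl(\frac{\sigma^2}{p\xi^2+\sigma^2}\Bigr)^2
\E\Bigl[\|\hat h\|^2\,\bigl|b-\E[b|y,\hat h]\bigr|^2\Bigr].
\end{equation}
The minimizer is unique for all but countably many $\kappa\in[0,1]$. Moreover, $\uC^{(r)}_t$ increases to $\uC_t$ as $r\to\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_single}.
\end{IEEEproof}

We write $\sigma_t^2(\kappa)$ for the minimizer when it is unique. It is the solution of (\ref{fixed}) with the least free energy, which is the selection rule of~\cite{TVTM}. Equation (\ref{fixed}) may have any number of solutions. We exclude only exact ties, at which that rule does not specify a variance.

\begin{remark}\label{remark_r}
The rate in~\cite{TVTM} is written as (\ref{rate}) with $r=1$. It is meant to describe a decoder that receives the whole posterior, and \cite[Appendix~F]{TVTM} treats the sample, after the large-system limit, as a sufficient statistic for the single-user channel. One sample is not sufficient. For quadrature phase-shift keying and $t>1$ we have $\uC^{(1)}_t<\uC_t$: Equality would make the posterior of $b$ a function of $(\tilde b^1,\hat h)$, whereas given $\hat h$ the posterior has no atoms and $\tilde b^1$ takes four values. The propositions below therefore show that the formulas of~\cite{TVTM} fail if $r=1$ is taken literally. We find the limit for every $r$. Letting $r\to\infty$ after the large-system limit supplies the sufficient statistic and gives exactly the formulas of~\cite{TVTM}. For the mutual information with the posterior recorded to infinite precision at finite $K$, we claim only that these formulas are asymptotic lower bounds.
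\end{remark}

\subsection{Optimum Separated Receiver}
Let $\cK\subset\{k,\ldots,K\}$ be a set of users of fixed size. In the \emph{decoupled system}, each $k'\in\cK$ is received as $X_{k'}+\sigma Z_{k'}$, with new independent standard Gaussian noise $Z_{k'}$, and is detected separately under the postulate (\ref{postulate}).

\begin{proposition}\label{prop1}
Let $k/K\to\kappa\in[0,1)$, and suppose that $F_{t,\kappa}$ has a unique minimizer $\sigma^2=\sigma_t^2(\kappa)$. Fix $r$, and let $\cF$ be either of
\begin{equation}
\cF_H=(b_{\cK},b_{<k},\cI,H),\qquad \cF_S=(b_{\cK},b_{<k},\cI,S).
\end{equation}
Consider the conditional law of $(\tilde b^1_{\cK},\ldots,\tilde b^r_{\cK})$ given $\cF$, in the actual system and in the decoupled system. The expected total variation distance between the two tends to zero. The same holds if the decoupled detector uses $\xi I$ in place of $D_{k'}$.
\end{proposition}
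\begin{IEEEproof}
See Appendix~\ref{app_prop1}.
\end{IEEEproof}

Given $\cF_H$, the decoupled law is a product over the users. For $k=r=1$ and $t=\tau+1$, this is the statement that \cite[Appendix~D]{TVTM} derives by replicas. Proposition~1 of~\cite{TVTM} conditions on $S$ as well, under the hypothesis (Assumption~1 there) that doing so does not change the limit. That proposition thus follows, with the RS assumption removed. The remaining results need neither assumption.

\begin{proposition}\label{prop2}
Under the hypotheses of Proposition~\ref{prop1}, $C^{(r)}_{t,k}\to M\uC^{(r)}_t(\sigma_t^2(\kappa))$. In particular, if $F_{\tau+1,0}$ has a unique minimizer, then
\begin{equation}
\lim_{r\to\infty}\lim_{K,L\to\infty}C^{(r)}_{\mathrm{sep}}=\beta M\Bigl(1-\frac{\tau}{\Tc}\Bigr)\uC_{\tau+1}(\sigma^2_{\tau+1}(0)).
\end{equation}
Without any hypothesis, $0\le C^{(r)}_{t,k}\le NP/N_0$.
\end{proposition}
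\begin{IEEEproof}
See Appendix~\ref{app_prop2}.
\end{IEEEproof}

We outline the proof of Proposition~\ref{prop1}. Most of it takes place in the following system, whose detector is matched.

\begin{definition}
An \emph{ideal system} has $n\le CL$ streams, each marked as decoded or undecoded, and noise variance $\nu>0$ in place of $N_0$. The triples $(b,\hat h,h)$ of the streams are independent copies of the one in (\ref{SIMO}). The detector uses (\ref{postulate}) with $D=\xi I$. With $\cE$ denoting $S$, $\hat H$, and the decoded symbols, put
\begin{equation}
f(\nu)=\frac{1}{LN}\mathsf{h}(Y|\cE)-\ln(\pi e).
\end{equation}
A sequence of ideal systems is \emph{regular at $\nu$ with slope $\gamma$} if $\lim_{\delta\downarrow0}\limsup_{L\to\infty}|f'(\nu\pm\delta)-\gamma|=0$ for both signs.
\end{definition}

By de Bruijn's identity, $f'$ is the normalized Fisher information of $Y$. At a regular point the overlaps of the residuals concentrate (Lemma~\ref{lemma_overlap}). A new stream then sees the channel (\ref{SIMO}) with $\sigma^{-2}=\gamma$ (Lemma~\ref{lemma_add}), and it raises the entropy by its single-user mutual information. Summing these increments shows that $f$ converges to the minimum of the free energy, up to normalization, and this identifies $\gamma$ (Lemma~\ref{lemma_entropy}). Finally, the actual fading and its estimate are within $o(\sqrt L)$ of ideal ones (Lemma~\ref{lemma_training}). Hence the overlaps concentrate in the actual system too, and Lemma~\ref{lemma_add} applies once more.

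\subsection{One-Shot CE-MUDD}
\begin{proposition}\label{prop3}
For all values of the parameters,
\begin{equation}
\lim_{r\to\infty}\lim_{K,L\to\infty}C^{(r)}_{\mathrm{one}}=\beta M\Bigl(1-\frac{\tau}{\Tc}\Bigr)\int_0^1\uC_{\tau+1}(\sigma^2_{\tau+1}(\kappa))\,d\kappa .
\end{equation}
For fixed $r$, the inner limit is given by the same formula with $\uC^{(r)}_{\tau+1}$.
\end{proposition}
\begin{IEEEproof}
For any $t$ we have $K^{-1}\sum_kC^{(r)}_{t,k}=\int_0^1C^{(r)}_{t,\lceil\kappa K\rceil}d\kappa$. By Lemma~\ref{lemma_single} and Proposition~\ref{prop2}, the integrand is bounded and converges for almost every $\kappa$. Hence
\begin{equation}\label{average}
\frac1K\sum_{k=1}^KC^{(r)}_{t,k}\to M\int_0^1\uC^{(r)}_t(\sigma_t^2(\kappa))\,d\kappa .
\end{equation}
Take $t=\tau+1$, and use monotone convergence in $r$.
\end{IEEEproof}

\subsection{Joint CE-MUDD}
\begin{proposition}\label{prop4}
For all values of the parameters,
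\begin{equation}\label{joint}
\lim_{r\to\infty}\lim_{K,L\to\infty}C^{(r)}_{\mathrm{joint}}=\frac{\beta M}{\Tc}\sum_{t=\tau+1}^{\Tc}\int_0^1\uC_t(\sigma_t^2(\kappa))\,d\kappa .
\end{equation}
For fixed $r$, the inner limit is given by the same formula with $\uC^{(r)}_t$.
\end{proposition}
\begin{IEEEproof}
Sum (\ref{average}) over $t$, and use monotone convergence in $r$.
\end{IEEEproof}

By the chain rule and data processing, every $C^{(r)}_{\mathrm{joint}}$ is at most the constrained capacity of (\ref{channel}). Thus (\ref{joint}) is an unconditional asymptotic lower bound on that capacity, which was its purpose in~\cite{TVTM}.

\section{Conclusions}\label{sec_conclusion}
We have proved the decoupling theorem of~\cite{TVTM} and the spectral efficiencies of its three receivers with optimal detection, without the replica method or the RS assumption. The effective noise variance is the reciprocal of a Fisher information. The rule of least free energy arises because removing a stream can be offset by adding its mean-squared error to the noise. As in~\cite{TVTM}, the spreading sequences are Gaussian. The linear detector, which is treated separately there, has not been considered.

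\appendices

\section{Standard Facts}\label{app_facts}
\emph{(F1) Derivatives of entropy}~\cite{Stam,GSV}. Add independent circular Gaussian noise to a complex random vector with finite second moments, with variance $v_i>0$ on the $i$th block of coordinates. Let $\mathsf p$ be the resulting density. The derivative of its entropy in $v_i$ is $\frac14\E\|\nabla_i\ln\mathsf p\|^2$, where $\nabla_i$ is the gradient in the real coordinates of that block. This Fisher information does not increase when an independent vector is added. Also, for $x$ with finite second moments and independent standard Gaussian $z$, the derivative of $I(x;\sqrt\gamma x+z)$ in $\gamma\ge0$ is the minimum mean-squared error of $x$, which is nonincreasing in $\gamma$.

\emph{(F2) Concentration}~\cite{Ledoux}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-cu^2}$. For a uniform unit vector in $\mathbb{C}^n$ the bound is $2e^{-cnu^2}$. Under a product measure on $n$ coordinates, the points at Hamming distance more than $u$ from a set of measure at least $1/2$ have measure at most $2e^{-cu^2/n}$.

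\emph{(F3) Gaussian matrices}~\cite{Vershynin,TV}. If $n\le CL$, then $\|S\|_{\mathrm{op}}$ is bounded by a constant w.o.p. By the Mar\v{c}enko--Pastur theorem, $n^{-1}\Tr\Sigma$ converges in probability to the positive solution $m$ of $1/m=1+(t-1)p/(N_0+\beta Pm)$, which is $\xi^2$.

\emph{(F4) Random measures}~\cite[Chapter~4]{Kallenberg}. Let $\ell$ be a random vector and $\lambda$ a random probability measure on a Euclidean space. Let $u^1,u^2,\ldots$ be independent samples from $\lambda$, given $(\ell,\lambda)$. A sequence of such pairs converges in law to a given pair, for the weak topology, if $(\ell,u^1,\ldots,u^a)$ converges in law to its counterpart for every $a$.

\section{Proof of Lemma~\ref{lemma_single}}\label{app_single}
Put $\gamma=\sigma^{-2}$ in (\ref{SIMO}). The normalized informations of a decoded and of an undecoded stream are
\begin{equation}
\psi_{\mathrm d}(\gamma)=\frac1NI(x;y|b,\hat h)=\ln(1+\gamma p\xi^2),\qquad
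\psi_{\mathrm u}(\gamma)=\frac1NI(x;y|\hat h)=\psi_{\mathrm d}(\gamma)+\frac1N\uC_t(1/\gamma).
\end{equation}
By (F1), both are concave on $[0,\infty)$, with derivatives in $[0,p]$. Define
\begin{equation}\label{Phi}
\Phi(\gamma,\nu)=\beta M\bigl[\kappa\psi_{\mathrm d}(\gamma)+(1-\kappa)\psi_{\mathrm u}(\gamma)\bigr]+\nu\gamma-1-\ln\gamma ,
\end{equation}
so that $F_{t,\kappa}(1/\gamma)=N\Phi(\gamma,N_0)-N\ln N_0$. The sign of $\partial_\gamma\Phi$ shows that minimizers exist and lie in $[1/(\nu+\beta P),1/\nu]$.

Since $|b|^2=p$, the vector $y-b\hat h$ is Gaussian with variance $p\xi^2+\sigma^2$ per entry and is independent of $(b,\hat h)$. So (F1) gives
\begin{equation}\label{dC}
\frac{d}{d\gamma}\uC_t(1/\gamma)=(1+\gamma p\xi^2)^{-2}\,\E\Bigl[\|\hat h\|^2\bigl|b-\E[b|y,\hat h]\bigr|^2\Bigr].
\end{equation}
With this, the equation $\partial_\gamma\Phi(\gamma,N_0)=0$ is (\ref{fixed}).

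If $t=1$, then $\xi=1$ and the equation reads $N_0\gamma+\beta P\gamma/(1+p\gamma)=1$, which has one positive solution. If $t>1$, then (\ref{dC}) is positive. The function $\kappa\mapsto\min F_{t,\kappa}$ is concave, and every minimizer $\sigma^2$ gives it the supergradient $-\beta M\uC_t(\sigma^2)$. Hence the minimizer is unique at each interior point of differentiability, that is, outside a countable set.

Finally, the infinite sequence $\tilde b^1,\tilde b^2,\ldots$ determines the posterior of $b$, which is a sufficient statistic. Thus $\uC_t^{(r)}\uparrow I(b;\tilde b^1,\tilde b^2,\ldots|\hat h)=\uC_t$. \hfill$\blacksquare$

\section{Overlaps of the Residuals}\label{app_overlap}
\begin{lemma}\label{lemma_overlap}
Let a sequence of ideal systems be regular at $\nu$ with slope $\gamma$, and put $q=\nu\gamma$. Let $w^1$ and $w^2$ be the residuals of two conditionally independent posterior samples. For every $\eta>0$, w.o.p.
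\begin{equation}\label{overlaps}
\|L^{-1}w^{1*}w^1-I\|\le\eta,\qquad \|L^{-1}w^{1*}w^2-qI\|\le\eta .
\end{equation}
\end{lemma}

In an ideal system the detector uses the true posterior. Therefore
\begin{equation}\label{Bayes}
\text{given $(\cE,Y)$, the pairs $(X,W),(\tilde X^1,w^1),(\tilde X^2,w^2),\ldots$ are independent and identically distributed.}
\end{equation}
In particular, $w^1$ is standard Gaussian and independent of $\cE$. This gives the first bound in (\ref{overlaps}). For the second we use, for a fixed $N\times N$ matrix $\Lambda$,
\begin{equation}\label{imath}
\imath(\Lambda)=-\ln\int e^{-\|w_\Lambda\|^2}d\rho,\qquad w_\Lambda=W+S(X-\tilde X)\Lambda .
\end{equation}

\subsection{Truncation}\label{sec_truncation}
Let $\Omega$ be the event that $\|S\|_{\mathrm{op}}\le C$ and $\|W\|,\|\hat H\|,\|X\|\le C\sqrt L$. For large $C$ it holds w.o.p. On $\Omega$ we have $\|w_\Lambda\|\le C(\sqrt L+\|\tilde g\|)$, so Jensen's inequality gives $\imath(\Lambda)\le C_1L$. Choose a constant $C_2$ such that the complement of
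\begin{equation}
\cG=\{\zeta:\|\tilde g\|\le C_2\sqrt L\}
\end{equation}
has prior measure at most $e^{-(C_1+1)L}$. On $\Omega$, this complement contributes at most a fraction $e^{-L}$ of the integral in (\ref{imath}). All of this holds in the actual system too, since $0\le\Sigma\le I$.

\subsection{Concentration}
We show that in an ideal system, for every $\eta>0$,
\begin{equation}\label{concentration}
|\imath(\Lambda)-\E\imath(\Lambda)|\le\eta L\quad\text{w.o.p.}
\end{equation}
Absorb the phases of the decoded symbols into $S$. Then $\imath(\Lambda)$ is a function of $(\sqrt LS,W,\hat H,X)$. On $\Omega$, and for $\zeta\in\cG$, the exponent $\|w_\Lambda\|^2$ is $C\sqrt L$-Lipschitz in these variables. So is the version of $\imath(\Lambda)$ in which the integral is restricted to $\cG$, and it differs from $\imath(\Lambda)$ by at most $1$ on $\Omega$. Extend it from $\Omega$ to a function $V$ with the same Lipschitz constant everywhere.

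Given $b$, the variables are the image of a standard Gaussian vector under a linear map of bounded norm. By (F2), $|V-\E[V|b]|\le\eta L$ w.o.p. Changing at most $\delta L$ symbols changes $\E[V|b]$ by at most $C\sqrt\delta L$. By the Hamming bound in (F2), $\E[V|b]$ is within $\eta L$ of its median w.o.p. Thus $\imath(\Lambda)/L$ concentrates around a deterministic number. That number is $\E\imath(\Lambda)/L+o(1)$, because $0\le\imath(\Lambda)\le\int\|w_\Lambda\|^2d\rho$ bounds the second moment of $\imath(\Lambda)/L$. This proves (\ref{concentration}).

\subsection{Proof of Lemma~\ref{lemma_overlap}}
Give receive antenna $i$ the noise variance $v_i$, and let $G(v_1,\ldots,v_N)=L^{-1}\mathsf h(Y|\cE)$. By (F1), $\partial_iG$ lies in $[0,1/v_i]$ and is nonincreasing in every argument. By symmetry, $\partial_iG(\nu,\ldots,\nu)=f'(\nu)$. Hence $f$ is concave, $0\le f'(\nu)\le1/\nu$, and
\begin{equation}\label{sandwich}
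f'(\nu+\delta)\le\partial_iG\le f'(\nu-\delta)\quad\text{on }[\nu-\delta,\nu+\delta]^N .
\end{equation}

Fix an $N\times N$ matrix $B$. Put $\Lambda_\epsilon=\nu^{-1/2}(I+\epsilon B)$ for small $\epsilon>0$, and write its singular values as $v_i^{-1/2}$. The laws of $(\hat H,H)$, $\tilde g$, and $W$ are invariant under right multiplication by unitary matrices. So $\E\imath(\Lambda_\epsilon)$ depends only on the singular values, and
\[
L^{-1}\E\imath(\Lambda_\epsilon)=G(v_1,\ldots,v_N)-\sum_i\ln(\pi v_i).
\]
The derivative of the right-hand side in $\ln v_i$ is $v_i\partial_iG-1$. By (\ref{sandwich}) and regularity, it is close to $q-1$ near $(\nu,\ldots,\nu)$. Moreover, $v_i=\nu+O(\epsilon)$ and $\sum_i\ln(v_i/\nu)=-2\ln|\det(I+\epsilon B)|$. Therefore
\begin{equation}\label{increment}
L^{-1}\E[\imath(\Lambda_\epsilon)-\imath(\Lambda_0)]=2\epsilon(1-q)\RE\Tr B+o(\epsilon),
\end{equation}
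where $L\to\infty$ first and then $\epsilon\to0$.

Now $w_{\Lambda_\epsilon}=w+\epsilon(w-W)B$, and the posterior mean of $\exp(\|w\|^2-\|w_{\Lambda_\epsilon}\|^2)$ is $\exp(\imath(\Lambda_0)-\imath(\Lambda_\epsilon))$. By Markov's inequality and (\ref{concentration}), w.o.p.
\[
\|w+\epsilon(w-W)B\|^2-\|w\|^2\ge\E[\imath(\Lambda_\epsilon)-\imath(\Lambda_0)]-\epsilon^2L .
\]
Since $w$ and $W$ are standard Gaussian, the left-hand side is w.o.p.\ at most $2\epsilon\RE\Tr[w^*(w-W)B]+C\epsilon^2L$. Divide by $2\epsilon L$, and use (\ref{increment}) with a small fixed $\epsilon$. For any $\eta>0$ we obtain
\[
\RE\Tr\Bigl[\bigl(L^{-1}w^*(w-W)-(1-q)I\bigr)B\Bigr]\ge-\eta\quad\text{w.o.p.}
\]
Let $B$ run through the matrix units multiplied by $\pm1$ and $\pm\mathrm i$. Together with the first bound in (\ref{overlaps}), this shows that $L^{-1}w^*W$ is w.o.p.\ within any given distance of $qI$. By (\ref{Bayes}), $(w,W)$ has the law of $(w^1,w^2)$. \hfill$\blacksquare$

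\section{Adding Streams}\label{app_add}
Consider a sequence of ideal or actual systems with noise variance $\nu$. Single out a fixed number of streams with fixed marks; in the actual system they make up whole users. Let $s$ be their columns of $S$, and let $\ell$ collect their symbols, fading, estimates, and matrices $D$. In this appendix, $\zeta$ and $\rho$ refer to these streams only, and $x$ and $\tilde x$ are their rows of $X$ and $\tilde X$. Then $d=(x-\tilde x)/\sqrt\nu$ is a continuous function of $(\ell,\zeta)$.

The \emph{reduced system} is obtained by deleting these streams from (\ref{residual}). Let $w$ be its residual and $\langle\cdot\rangle$ its posterior mean. The matrix $s$ is independent of the pair formed by $\ell$ and the reduced system. The full residual is $w+sd$. So the full posterior of $\zeta$ has a density with respect to $\rho$ that is proportional to
\begin{equation}
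\Psi(\zeta)=\bigl\langle\exp(\|w\|^2-\|w+sd\|^2)\bigr\rangle .
\end{equation}
For the Gaussian channel $\sqrt\gamma x+z$, the corresponding function is
\begin{equation}
\Psi_z(\zeta)=\exp\bigl(\|z\|^2-\|z+\sqrt\gamma(x-\tilde x)\|^2\bigr).
\end{equation}
We regard both as random elements of $\mathsf L^1(\rho)$.

\begin{lemma}\label{lemma_add}
Let $q=\nu\gamma\in[0,1]$, and suppose that
\begin{enumerate}
\item[(i)] in the reduced system, $L^{-1}w^{1*}w^1\to I$ and $L^{-1}w^{1*}w^2\to qI$ in probability;
\item[(ii)] $\ell$ converges in law;
\item[(iii)] for a sample from the full posterior, $d$ and $s^*(w+sd)$ are tight.
\end{enumerate}
Then $(\ell,\Psi)$ converges in law to $(\ell,\Psi_z)$, where $\ell$ has its limit law and $z$ is an independent standard Gaussian matrix.

Suppose further that a second, primed system satisfies the same conditions, that $(\ell,\ell')$ converges in law, and that $(s,s')$ is independent of $(\ell,\ell')$ and the two reduced systems taken together. If $s$ and $s'$ are independent, or if $s=s'$ and $L^{-1}w^*w'\to0$ in probability, then the two limits hold jointly, with $z$, $z'$, and $(\ell,\ell')$ independent.
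\end{lemma}
\begin{IEEEproof}
Let $\lambda$ be the law of $u=s^*w$ under $\langle\cdot\rangle$, so that
\begin{equation}\label{Psi_u}
\Psi(\zeta)=\int\exp\bigl(-2\RE\Tr d^*u-\Tr d^*s^*sd\bigr)\lambda(du).
\end{equation}
Given $\ell$ and the samples $w^1,w^2,\ldots$, the matrices $u^a=s^*w^a$ are jointly circular Gaussian. Different rows are independent, and corresponding rows of $u^a$ and $u^{a'}$ have covariance $L^{-1}w^{a*}w^{a'}$. By (i), the $u^a$ converge in law, jointly with $\ell$, to $\sqrt q\,z+\sqrt{1-q}\,z^a$, with independent standard Gaussian $z,z^1,z^2,\ldots$ By (F4), $\lambda$ converges in law, jointly with $\ell$, to the Gaussian measure with mean $\sqrt q\,z$ and variance $1-q$ per entry. Also $s^*s\to I$. At these limits, (\ref{Psi_u}) equals
\[
\exp\bigl(-2\sqrt q\RE\Tr d^*z-q\|d\|^2\bigr)=\Psi_z(\zeta).
\]

To justify passing to the limit, insert in (\ref{Psi_u}) a continuous cutoff with values in $[0,1]$ that is $1$ for $\|u\|\le T$ and $0$ for $\|u\|\ge2T$. Call the result $\Psi^T$. When $s^*s\ge I/2$, its integrand is at most $e^{8T^2}$, whatever $d$ is. By dominated convergence, $\Psi^T\in\mathsf L^1(\rho)$ is there a continuous function of $(\ell,\lambda,s^*s)$. So it converges in law to the truncated limit $\Psi_z^T$. We have $\Psi_z^T\le\Psi_z\le e^{\|z\|^2}$, and $\Psi_z^T\to\Psi_z$ in $\mathsf L^1(\rho)$ as $T\to\infty$.

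Let $\theta$ be the probability of $\|u\|>T$ under the full posterior. Then $\|\Psi-\Psi^T\|_1\le\theta\|\Psi\|_1$, and so $\|\Psi-\Psi^T\|_1\le2\theta\|\Psi^T\|_1$ when $\theta\le1/2$. By (iii), $u=s^*(w+sd)-s^*sd$ is tight under the full posterior. Hence $\lim_{T}\limsup_{L}\Pr(\|\Psi-\Psi^T\|_1>\eta)=0$ for every $\eta>0$, and the cutoff may be removed.

For two systems, the conditional covariances between $s^*w^a$ and $s'^*w'^{a'}$ vanish in the limit in either case. The same argument then applies to $\lambda\otimes\lambda'$.
\end{IEEEproof}

\section{Entropy of the Ideal System}\label{app_entropy}
\begin{lemma}\label{lemma_entropy}
Consider ideal systems in which $n/L\to\beta M$ and the fraction of decoded streams tends to $\kappa$. Then $f(\nu)\to\min_\gamma\Phi(\gamma,\nu)$ for every $\nu>0$. If the minimizer $\gamma$ is unique, the sequence is regular at $\nu$ with slope $\gamma$.
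\end{lemma}

Let $f_j$ be the function $f$ for the first $j$ streams, so that $f_0(\nu)=\ln\nu$. Let $\psi_j$ be $\psi_{\mathrm d}$ or $\psi_{\mathrm u}$, according to the mark of stream $j$.

\subsection{One Stream}
Put $\varepsilon_j(\nu)=L[f_j(\nu)-f_{j-1}(\nu)]-\psi_j(f'_{j-1}(\nu))$. We claim that, for every compact interval $\mathcal J\subset(0,\infty)$,
\begin{equation}\label{one_step}
\max_{j\le n}\int_{\mathcal J}|\varepsilon_j(\nu)|\,d\nu\to0 .
\end{equation}
Single out stream $j$ among the first $j$. Then $Z=\int\Psi\,d\rho$ is the ratio of densities $\mathsf p(Y|\cE)/\mathsf p(Y|\cE,x)$. Hence
\[
LN(f_j-f_{j-1})=-\E\ln Z,\qquad \E Z=1 .
\]
By Jensen's inequality, $-\ln Z\le\int\langle2\RE\Tr d^*s^*w+\|sd\|^2\rangle d\rho$. In this average $s$, $d$, and $w$ are independent and $w$ is standard Gaussian, so its second moment is bounded. Together with $\E Z=1$, this makes $\ln Z$ uniformly integrable over all $j$, $L$, and $\nu\in\mathcal J$. In particular, $\varepsilon_j$ is uniformly bounded on $\mathcal J$.

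Take any sequence $j=j(L)$. By Helly's selection theorem, every subsequence has a further one along which the mark of stream $j$ is constant and the monotone functions $f'_{j-1}$ converge pointwise. At each continuity point $\nu$ of the limit, the reduced systems are regular with slope $\gamma=\lim f'_{j-1}(\nu)$. Lemma~\ref{lemma_add} applies there: (i) follows from Lemma~\ref{lemma_overlap}, (ii) is trivial, and (iii) follows from (\ref{Bayes}). Thus
\[
-\E\ln Z\to-\E\ln\int\Psi_z\,d\rho=N\psi_j(\gamma).
\]
So $\varepsilon_j\to0$ almost everywhere along the subsequence, and bounded convergence gives (\ref{one_step}).

\subsection{Proof of Lemma~\ref{lemma_entropy}}
We remove the streams one at a time, raising the noise at each step. Let $\gamma_1(\cdot),\ldots,\gamma_n(\cdot)$ be nonnegative nonincreasing functions, to be chosen. Starting from $\nu_n=\nu$, define
\[
e_j=\psi_j'(\gamma_j(\nu_j))\in[0,p],\qquad \nu_{j-1}=\nu_j+e_j/L,\qquad J_j=f'_{j-1}(\nu_j).
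\]
Summing $f_j(\nu_j)-f_{j-1}(\nu_{j-1})$ over $j$ gives
\begin{equation}\label{sum_rule}
f(\nu)=\ln\nu_0+\frac1L\sum_{j=1}^n\bigl[\psi_j(J_j)-e_jJ_j\bigr]+R(\nu),
\end{equation}
where, by concavity of $f_{j-1}$,
\[
|R(\nu)|\le\frac1L\sum_{j=1}^n\Bigl\{|\varepsilon_j(\nu_j)|+p\bigl[f'_{j-1}(\nu_j)-f'_{j-1}(\nu_j+p/L)\bigr]\Bigr\}.
\]
Each $\psi_j'\circ\gamma_j$ is nondecreasing. So $\nu_j-\nu$ is a nondecreasing function of $\nu$ with values in $[0,np/L]$, and the map $\nu\mapsto\nu_j$ does not decrease distances. The integral of each summand over $\nu\in\mathcal J$ is therefore at most its integral over $\nu_j$ in a fixed larger compact interval. There the first term is controlled by (\ref{one_step}), and the second integrates to $O(1/L)$. Hence $\int_{\mathcal J}|R|\to0$, however the $\gamma_j$ are chosen.

Let $\Phi_L$ be (\ref{Phi}) with $L^{-1}\sum_j\psi_j(\gamma)$ as its first term. Since $\nu_0=\nu+L^{-1}\sum_je_j$, we have for every $\gamma>0$
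\begin{equation}\label{Phi_split}
\Phi_L(\gamma,\nu)=(\gamma\nu_0-1-\ln\gamma)+\frac1L\sum_{j=1}^n\bigl[\psi_j(\gamma)-e_j\gamma\bigr].
\end{equation}
Compare (\ref{sum_rule}) and (\ref{Phi_split}) term by term. The first term of (\ref{Phi_split}) is at least $\ln\nu_0$, with equality at $\gamma=1/\nu_0$. The concave function $J\mapsto\psi_j(J)-e_jJ$ is maximal at $J=\gamma_j(\nu_j)$. Two choices now give the two bounds:
\begin{align*}
\gamma_j\equiv\gamma\quad&\text{gives}\quad f(\nu)\le\Phi_L(\gamma,\nu)+R(\nu),\\
\gamma_j=f'_{j-1}\quad&\text{gives}\quad f(\nu)\ge\Phi_L(1/\nu_0,\nu)+R(\nu).
\end{align*}
Here $\Phi_L\to\Phi$ locally uniformly, $1/\nu_0$ stays in a compact subset of $(0,\infty)$, and $0\le f'(\nu)\le1/\nu$. Average both bounds over $[\nu,\nu+\delta]$, let $L\to\infty$, and then let $\delta\to0$. This yields $f(\nu)\to\min_\gamma\Phi(\gamma,\nu)$.

The limit is concave in $\nu$, and every minimizer is a supergradient of it. If the minimizer $\gamma$ at $\nu$ is unique, then by compactness the minimizers at $\nu'$ tend to $\gamma$ as $\nu'\to\nu$. So the limit is differentiable at $\nu$ with derivative $\gamma$. By concavity, $f'(\nu\pm\delta)$ lies between the difference quotients of $f$ on $[\nu+\delta,\nu+2\delta]$ and on $[\nu-2\delta,\nu-\delta]$. Regularity follows. \hfill$\blacksquare$

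\section{Proof of Proposition~\ref{prop1}}\label{app_prop1}
\subsection{Channel Estimator}
\begin{lemma}\label{lemma_training}
The entries of $\Sigma-\xi^2I$ tend to zero uniformly, in probability. Let $H'$ be a conditionally independent copy of $H$ given $\cI$, and put $Q=(\hat H,\,H-\hat H,\,H'-\hat H)\in\mathbb C^{n\times3N}$. From $Q$ and independent randomness one can construct a matrix $Q^\circ$ with independent $\CN(0,\Gamma)$ rows, where $\Gamma=\diag((1-\xi^2)I_N,\xi^2I_N,\xi^2I_N)$, such that $\|Q-Q^\circ\|=o(\sqrt L)$.
\end{lemma}
\begin{IEEEproof}
For $t=1$ we have $\Sigma=I$ and take $Q^\circ=Q$. Let $t>1$. The law of $\Sigma$ is invariant under unitary conjugation, and $0\le\Sigma\le I$. By concentration on the sphere, $v^*\Sigma v$ is w.o.p.\ within any given distance of $n^{-1}\Tr\Sigma$, with the same bound for every fixed unit vector $v$. Polarization, a union bound, and (F3) prove the first claim.

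Given $A$, the columns of $Q$ are independent centered Gaussian vectors with covariance $I-\Sigma$ or $\Sigma$. So $Q^*Q/n\to\Gamma$ in probability, and $Q$ has full rank almost surely for large $L$. The law of $Q$ is invariant under left multiplication by unitary matrices. Hence $Q=U(Q^*Q)^{1/2}$, with $U$ uniform among the matrices with orthonormal columns. Take an independent matrix $Q_1$ with the law required of $Q^\circ$, and put $Q^\circ=U(Q_1^*Q_1)^{1/2}$. This has the law of $Q_1$, and $\|Q-Q^\circ\|=\|(Q^*Q)^{1/2}-(Q_1^*Q_1)^{1/2}\|=o(\sqrt L)$.
\end{IEEEproof}

\subsection{Conditions of Lemma~\ref{lemma_add}}
Take two copies of the actual system that are conditionally independent given $\cF$. Single out the users in $\cK$, and put $\nu=N_0$ and $\gamma=1/\sigma_t^2(\kappa)$. Given $A$, the fading and the estimates in $(\ell,\ell')$ are Gaussian, so $(\ell,\ell')$ converges in law by the first claim of Lemma~\ref{lemma_training}. This gives (ii).

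For (iii), apply the truncation of Appendix~\ref{app_overlap} to the full system. On $\Omega\cap\{\zeta\in\cG\}$, an event whose probability tends to one, the full residual $w_{\mathrm{full}}$ satisfies $\|X-\tilde X\|^2+\|S^*w_{\mathrm{full}}\|^2\le CL$. The left-hand side is a sum over the users. The $K-k+1\ge cL$ undecoded users are exchangeable, so each contributes at most $C$ in expectation on this event. This proves tightness.

For (i), form an ideal system from the reduced one by replacing $Q$ with $Q^\circ$ and every $D_{k'}$ with $\xi I$, keeping $S$, $W$, and $b$. By Lemmas~\ref{lemma_entropy} and~\ref{lemma_overlap}, its residuals $w^\circ$ satisfy (\ref{overlaps}) w.o.p. By Markov's inequality, with probability tending to one, the pairs $(\zeta^1,\zeta^2)$ that violate (\ref{overlaps}) have ideal posterior measure at most $e^{-cL}$. When $\Omega$ holds for both systems, Lemma~\ref{lemma_training} gives
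\begin{equation}\label{close}
\sup_{\zeta\in\cG}\|w-w^\circ\|\le C\|Q-Q^\circ\|+C\sqrt L\max_{k'}\|D_{k'}-\xi I\|=o(\sqrt L).
\end{equation}
So on $\cG$ the exponents $\|w\|^2$ and $\|w^\circ\|^2$ differ by $o(L)$ uniformly. Both posteriors give $\cG$ mass at least $1-e^{-L}$. Hence, on $\cG$, the actual posterior is at most $e^{o(L)}$ times the ideal one. The violating pairs thus have actual posterior measure at most $e^{-cL+o(L)}+2e^{-L}$. By (\ref{close}) again, the normalized overlaps of $w$ and of $w^\circ$ differ by $o(1)$ on $\cG$. This proves (i).

If $\cF=\cF_H$, then $s$ and $s'$ are independent. If $\cF=\cF_S$, then $s=s'$, and the second copy has fading $H'$. In that case the two ideal systems built from $Q^\circ$ share $\cE$ and are independent given $\cE$. By (\ref{Bayes}), their residuals are independent standard Gaussian matrices, so their normalized overlap is w.o.p.\ within any given distance of zero. The argument of the previous paragraph gives $L^{-1}w^*w'\to0$. All conditions of Lemma~\ref{lemma_add} therefore hold, for both choices of $\cF$.

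\subsection{Conditional Laws}
Let $\pi$ be the posterior density of $(\tilde b^1_{\cK},\ldots,\tilde b^r_{\cK})$ with respect to the prior. It is obtained from $\Psi$ by normalizing, integrating out $\tilde g$, and taking an $r$-fold product. These operations are continuous in $\mathsf L^1$ at every positive function. The decoupled density $\underline\pi$ is obtained in the same way from $\Psi_{\underline z}$, where $\underline z$ is the new noise. Replacing $D_{k'}$ by $\xi I$ in $\underline\pi$ does not change any limit below, since $D_{k'}\to\xi I$.

Fix a measurable set, and let $\Delta$ and $\Delta'$ be the integrals of $\pi-\underline\pi$ over it in the two copies. Then
\begin{equation}\label{two_copies}
\E\bigl[\E[\Delta|\cF]^2\bigr]=\E[\Delta\Delta']\to0 .
\end{equation}
Indeed, by Lemma~\ref{lemma_add}, the noises $z,\underline z,z',\underline z'$ are in the limit standard Gaussian and independent of each other and of $(\ell,\ell')$. Given $(\ell,\ell')$, the two bounded factors are then independent and have mean zero.

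Finally, $\pi$ and $\underline\pi$ have norm one, and they are tight in $\mathsf L^1$ because they converge in law. The functions in a compact subset of $\mathsf L^1$ are approximated uniformly by their averages over the cells of one finite partition. Applying (\ref{two_copies}) to these cells gives $\E\|\E[\pi-\underline\pi|\cF]\|_1\to0$, which is the assertion. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop2}}\label{app_prop2}
Write $\mathcal R=(b_{<k},\cI,S)$ and $V=(\tilde b_k^1,\ldots,\tilde b_k^r)$. Let $\bar b$ be a finite-valued function of $b_k$ with $\|b_k-\bar b\|\le\epsilon$. Reveal $H$ and the symbols of the other users, and use data processing. The information carried by a Gaussian channel is at most its signal energy divided by the noise variance, so
\begin{equation}\label{quantize}
0\le I(b_k;V|\mathcal R)-I(\bar b;V|\mathcal R)\le I(b_k;Y|\bar b,\mathcal R,H,b_{>k})
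\le\frac{\E\|s\diag(b_k-\bar b)H_k\|^2}{N_0}\le\frac{N\epsilon^2}{N_0},
\end{equation}
where $s$ consists of the columns of user $k$. The choice $\bar b=0$ gives $C^{(r)}_{t,k}\le NP/N_0$. The bound $N\epsilon^2/N_0$ also holds for $M$ independent copies of (\ref{SIMO}), because $\sigma^2\ge N_0$. It is therefore enough to prove that $I(\bar b;V|\mathcal R)$ converges to its value for those $M$ copies.

If $\bar b$ takes $m$ values, its conditional entropy is uniformly continuous in total variation. To see this, couple two joint laws so that they agree outside an event of probability $\delta$, and condition on the indicator of that event. The two conditional entropies differ by at most $\delta\ln m$ plus the binary entropy of $\delta$.

We now make three replacements, each of which costs $o(1)$ in total variation. First, by Proposition~\ref{prop1} with $\cK=\{k\}$ and $\cF=\cF_S$, we pass to the decoupled system whose detector uses $\xi I$. Second, by Lemma~\ref{lemma_training} and $\xi>0$, we replace the covariance $\Sigma_k$ of the columns of $H_k$ given $\mathcal R$ by $\xi^2I$. After this, the law of $(b_k,V)$ given $\mathcal R$ depends only on $\hat H_k$, so we may condition on $\hat H_k$ alone. Third, we replace the covariance $I-\Sigma_k$ of the columns of $\hat H_k$ given $A$ by $(1-\xi^2)I$. For $t=1$ both vanish, and for $t>1$ the latter is nonsingular. The result is $M$ independent copies of (\ref{SIMO}) with $\sigma^2=\sigma_t^2(\kappa)$.

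Letting $\epsilon\to0$ gives $C^{(r)}_{t,k}\to M\uC_t^{(r)}(\sigma_t^2(\kappa))$. The formula for the separated receiver is the case $t=\tau+1$, $k=1$, combined with the last claim of Lemma~\ref{lemma_single}. \hfill$\blacksquare$

\end{document}
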